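# On the radii of the balls in which a variational inequality is solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional separable real Hilbert space and $\Phi:H\to H$ a $C^1$ operator with $\Phi(0)\neq0$. Let $V$, $M$ and $R$ be the sets of radii of the balls centered at $0$ in which there is, respectively, a solution of the Stampacchia inequality, a solution of the Minty inequality, and a strict solution of both. For $C^{1,1}$ operators, Ricceri proved that $R$ contains an interval $]0,\rho]$. We determine everything that can happen beyond this interval. A triple $(R,M,V)$ occurs if and only if $]0,\rho]\subseteq R\subseteq M\subseteq V$ for some $\rho>0$, $R$ is coanalytic, $M$ is closed in $]0,+\infty[$, $V$ is analytic, and $[r,+\infty[\,\subseteq V\setminus R$ whenever $r\in M\setminus\mathrm{int}(V)$. The operator can always be taken of class $C^\infty$. Each possible set $V$ is already produced by an affine gradient operator, and each possible pair $(R,M)$ by a polynomial operator of degree at most two. In particular, $V$ and $R$ need not be Borel sets.

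## 1. INTRODUCTION

Throughout, $H\neq\{0\}$ is a separable real Hilbert space, and $B_r$ and $S_r$ are its closed ball and its sphere of center $0$ and radius $r>0$. Given a continuous $\Phi:H\to H$, we consider three requirements on a point $x\in B_r$. The first is the Stampacchia inequality
$$\sup_{y\in B_r}\langle\Phi(x),x-y\rangle\le0, \tag{1}$$
the second is the Minty inequality
$$\sup_{y\in B_r}\langle\Phi(y),x-y\rangle\le0, \tag{2}$$
and the third is
$$\max\{\langle\Phi(x),x-y\rangle,\langle\Phi(y),x-y\rangle\}<0\quad\text{for all }y\in B_r\setminus\{x\}. \tag{3}$$
We denote by $\mathcal V(\Phi)$, $\mathcal M(\Phi)$ and $\mathcal R(\Phi)$ the sets of all $r>0$ for which (1), (2) and (3), respectively, have a solution.

One has $\mathcal V(\Phi)=\,]0,+\infty[$ when $\dim H<\infty$ ([5]). By Ky Fan's inequality ([3]), the same is true under the following condition:

$(a)$ for each $y\in H$, the function $x\to\langle\Phi(x),x-y\rangle$ is weakly lower semicontinuous in each ball.

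On the other hand, Frasca and Villani ([4]) showed that, in infinite dimension, any given radius is missing from $\mathcal V(\Phi)$ for some affine $\Phi$. The linear operators whose variational inequalities are solvable on all bounded closed convex sets were identified in [2].

Ricceri ([11]) discovered that small balls behave much better: if $\Phi$ is $C^{1,1}$, satisfies $(a)$ and $\Phi(0)\ne0$, then $\mathcal R(\Phi)$ contains an interval $]0,\rho]$. He later removed $(a)$ ([12]), and Cammaroto and Cubiotti ([1]) extended the result to a class of Banach spaces.

This leads one to ask how much more can be said about the good radii. For instance, do they form an interval, or at least a set with some regularity, when $\Phi$ is very smooth or even polynomial?

We answer by describing exactly the triples $(\mathcal R(\Phi),\mathcal M(\Phi),\mathcal V(\Phi))$ of $C^1$ operators with $\Phi(0)\neq0$ in infinite dimension (Theorem 2.2). Under the assumptions of [11], imposed in every ball, and for $\dim H\geq2$, the sets $\mathcal R(\Phi)$ are exactly the $G_\delta$ sets containing an interval $]0,\rho]$ (Theorem 2.3). Without $(a)$, the worst behaviour already occurs in the lowest possible degree. For the single family
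$$\Phi_w(u)(t)=-t\,u(t)-w(t),\qquad u\in L^2(-1,1),$$
with $w$ Hölder continuous of exponent $\frac12$, the set $\mathcal V(\Phi_w)$ can be any analytic set of radii containing an interval $]0,\rho]$ (Theorem 2.4). For operators of degree two, $\mathcal R(\Phi)$ can be any coanalytic set of radii containing such an interval (Theorem 2.5).

These statements are close in spirit to Kaufman's representation of bounded analytic sets as point spectra of operators on separable Banach spaces ([6]). Other borrowed ideas are credited where they are used.

## 2. RESULTS

Put $\mathbf N=\{1,2,\dots\}$ and $\mathcal N=\mathbf N^{\mathbf N}$. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$, and *coanalytic* if its complement is analytic. Borel sets are analytic, but not conversely. Analytic sets are stable under countable unions and intersections, and under continuous images and preimages ([7], Section 14). The complement of a countable dense subset of a Cantor set is homeomorphic to $\mathcal N$ ([7], Theorem 7.7).

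We call a function on a Hilbert space *smooth* if it is $C^\infty$ and is bounded on bounded sets together with each of its derivatives. A smooth function is thus $C^{1,1}$ in each ball. We fix a smooth $\chi:\mathbf R\to[0,1]$ which vanishes exactly on $]-\infty,0]$ and equals $1$ on $[1,+\infty[$.

We will use three elementary facts about a continuous $\Phi$ and a point $x\in B_r$.

$(f_1)$ The point $x$ solves (1) if and only if either $\Phi(x)=0$, or $x\in S_r$ and $\Phi(x)=-\lambda x$ for some $\lambda>0$.

$(f_2)$ If $x$ solves (2), then it solves (1).

$(f_3)$ The point $x$ solves (3) if and only if $\Phi(x)\ne0$ and $\langle\Phi(y),y-x\rangle>0$ for all $y\in B_r\setminus\{x\}$. In that case $x\in S_r$, $x$ is the only solution of (1) and of (2), and $\Phi$ has no zero in $B_r$.

Indeed, (1) says that $x$ minimizes $\langle\Phi(x),\cdot\rangle$ in $B_r$, which gives $(f_1)$. For $(f_2)$, test (2) at $x+s(y-x)$ and let $s\to0^+$, as in [8]. Fact $(f_3)$ follows from the other two.

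We begin with the restrictions that the three sets must obey.

**THEOREM 2.1.** *Let $\Phi:H\to H$ be $C^1$, with $\Phi(0)\ne0$. Then the sets $R=\mathcal R(\Phi)$, $M=\mathcal M(\Phi)$, $V=\mathcal V(\Phi)$ satisfy the following conditions:*

$(c_1)$ *$]0,\rho]\subseteq R\subseteq M\subseteq V$ for some $\rho>0$;*

$(c_2)$ *$R$ is coanalytic, $M$ is closed in $]0,+\infty[$, and $V$ is analytic;*

$(c_3)$ *if $r\in M\setminus\mathrm{int}(V)$, then $[r,+\infty[\,\subseteq V\setminus R$.*

*If, in addition, $\Phi$ is bounded on bounded sets and satisfies $(a)$, then $R$ is a $G_\delta$ set.*

PROOF. If $x\in S_r$, $\Phi(x)=-\lambda x$ with $\lambda>0$, and $y\in B_r$, then
$$\langle\Phi(y),y-x\rangle\ge\langle\Phi(y)-\Phi(x),y-x\rangle+\frac\lambda2\|y-x\|^2, \tag{4}$$
with equality when $y\in S_r$.

Near $0$, $\Phi$ has a Lipschitz constant $L$ and $\|\Phi\|\ge c>0$. For small $r$ with $2rL<c$, the map $x\to-r\Phi(x)/\|\Phi(x)\|$ is a contraction of $B_r$. Its fixed point satisfies $\Phi(x)=-\lambda x$ with $\lambda\ge c/r>2L$, and so it solves (3), by (4) and $(f_3)$. Together with $(f_2)$, this gives $(c_1)$.

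The set $V$ is analytic because it is the projection of the closed subset of $]0,+\infty[\,\times H$ defined by $\|x\|\le r$ and $\langle\Phi(x),x\rangle+r\|\Phi(x)\|\le0$.

Suppose that $r_n\to r>0$, that $x_n$ solves (2) in $B_{r_n}$, and that $x_n\to x$ weakly. Then $x\in B_r$, and $\langle\Phi(y),x-y\rangle\le0$ holds for $\|y\|<r$, hence for all $y\in B_r$. So $x$ solves (2) in $B_r$. By weak compactness, $M$ is closed.

Let $N=\{r>0:0\in\Phi(B_r)\}$, which is empty or a half-line. Let $F_k$ be the set of all $r>0$ for which there are a solution $x$ of (2) in $B_r$ and a point $y\in B_r$ with
$$\|y-x\|\ge1/k,\qquad\langle\Phi(y),y-x\rangle=0.$$
Each $F_k$ is the projection of a closed set. By $(f_3)$,
$$R=M\setminus\Big(N\cup\bigcup_kF_k\Big). \tag{5}$$
Hence $R$ is coanalytic, and $(c_2)$ holds.

To prove $(c_3)$, let $x$ solve (2) in $B_r$. If $\Phi(x)=0$, then $[r,+\infty[\,\subseteq N\subseteq V\setminus R$. Otherwise $x\in S_r$ and $\Phi(x)=-\lambda x$ with $\lambda>0$. Letting $y\to x$ along great circles of $S_r$ in the equality case of (4), we get
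$$\langle\Phi'(x)u+\lambda u,u\rangle\ge\frac\lambda2\|u\|^2\quad\text{for all }u\in x^\perp.$$
The derivative at $(x,\lambda)$ of the map $(y,\mu)\to(\Phi(y)+\mu y,\|y\|)$ is
$$(u,s)\to(\Phi'(x)u+\lambda u+sx,\ \langle x,u\rangle/r).$$
It is an isomorphism of $H\times\mathbf R$. Indeed, the second component determines the part of $u$ along $x$. The projection of the first component on $x^\perp$ then determines the rest of $u$, by the Lax–Milgram theorem, and the remaining scalar equation determines $s$. By the inverse function theorem, for each $r'$ near $r$ there are $y\in S_{r'}$ and $\mu>0$ with $\Phi(y)=-\mu y$. Thus $r\in\mathrm{int}(V)$.

Finally, make the additional assumptions. In view of (5), it suffices to show that $\overline{F_k}\cap R=\emptyset$. Suppose that $r_n\in F_k$ and $r_n\to r\in R$. We may assume that the corresponding points $x_n,y_n$ converge weakly to $x,y\in B_r$. Then $x$ solves (2), so it is the solution of (3) and lies in $S_r$. Since $\|x_n\|\le r_n$, we have $x_n\to x$ strongly. Therefore
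$$\langle\Phi(y_n),y_n-x\rangle=\langle\Phi(y_n),x_n-x\rangle\to0.$$
Condition $(a)$ gives $\langle\Phi(y),y-x\rangle\le0$, whence $y=x$. But then also $y_n\to x$ strongly, against $\|y_n-x_n\|\ge1/k$. $\triangle$

The converse needs a standard lemma.

**LEMMA 2.1.** *Let $X$ be a separable Hilbert space.*

*(i) Each closed subset of $X$ is the zero set of a smooth $1$-Lipschitzian function with values in $[0,1]$.*

*(ii) If $\dim X=\infty$, each analytic set $E\subseteq\mathbf R$ is the projection of a closed subset of $\mathbf R\times\{v\in X:\|v\|=1\}$.*

PROOF. For (i), write the complement as a countable union of open balls with centers $x_n$ and radii $\rho_n$. Take $\sum_n\varepsilon_n\chi(\rho_n^2-\|x-x_n\|^2)$, where $\varepsilon_n>0$ is so small that the $n$-th term and its first $n$ derivatives are bounded by $2^{-n}$.

For (ii), we may assume that $E=g(\mathcal N)$ with $g$ continuous. Given an orthonormal family $(e_{k,n})$, the map $j(\nu)=\sum_k2^{-k/2}e_{k,\nu_k}$ is a homeomorphism of $\mathcal N$ onto a closed subset of the unit sphere. Take $\{(g(\nu),j(\nu)):\nu\in\mathcal N\}$. $\triangle$

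Our main result says that there are no further restrictions.

**THEOREM 2.2.** *Let $\dim H=\infty$ and let $R,M,V\subseteq\,]0,+\infty[$. The following are equivalent:*

*(i) $(R,M,V)=(\mathcal R(\Phi),\mathcal M(\Phi),\mathcal V(\Phi))$ for some $C^1$ operator $\Phi:H\to H$ with $\Phi(0)\neq0$;*

*(ii) the same holds with a smooth $\Phi$;*

*(iii) $(c_1)$, $(c_2)$ and $(c_3)$ are satisfied.*

PROOF. Only (iii) $\to$ (ii) remains to be proved. After a dilation, we may assume that $]0,4]\subseteq R$. Write $H=\mathbf R\times X$, with points $(t,v)$, and put $e=(1,0)$. By Lemma 2.1, there is a smooth $h:\mathbf R\to[0,\frac15]$ with Lipschitz constant $\frac15$ and zero set $M\,\cup\,]-\infty,0]$. In particular,
$$5h(s)\le r-s\quad\text{whenever }r\in M,\ s\le r. \tag{6}$$

*Step 1: an operator adapted to $R$ and $M$.* Take a closed set $Z\subseteq\mathbf R\times\{v\in X:\|v\|\le1\}$ such that, for $r>0$,
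$$r\notin R\iff(r,v)\in Z\text{ for some }v\ne0. \tag{7}$$
Lemma 2.1 provides such a set, even with $\|v\|=1$ on $Z$. This extra property, and the infinite dimension of $X$, are not used in the rest of this step. Let $\zeta:\mathbf R\times X\to[0,1]$ be smooth with zero set $Z$. For $x=(t,v)$, put
$$\psi(x)=\chi(t-1)\Big(1+\frac{h(\|x\|)}{\|x\|}-\zeta(\|x\|,v)\Big),\qquad\kappa(x)=\frac{\psi(x)}{\|x\|+t},$$
both being $0$ when $t\le1$. Then $0\le\psi<2$, and
$$\Phi_0(x)=(-1,-\kappa(x)v)$$
is smooth. We claim the following.

$(p_1)$ If $r\in M$, then $\langle\Phi_0(y),y-re\rangle\ge0$ for all $y\in B_r$. If $r\in R$, the inequality is strict for $y\ne re$.

$(p_2)$ If $r\notin R$, there is $y_r\in S_r\setminus\{re\}$ with $\langle\Phi_0(y_r),y_r-re\rangle\le0$. If $r\notin M$, the inequality is strict.

For $y=(t,v)$, we have
$$\langle\Phi_0(y),y-re\rangle=r-t-\psi(y)(\|y\|-t). \tag{8}$$
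Let $r\in M$. If $\|y\|<r$, then (8) is at least $r-\|y\|-h(\|y\|)$, which is positive by (6). If $y\in S_r\setminus\{re\}$, then (8) equals
$$(r-t)\big(1-\chi(t-1)(1-\zeta(r,v))\big)\ge0.$$
This can vanish only if $t>1$ and $(r,v)\in Z$. In that case $v\ne0$, and so $r\notin R$. This proves $(p_1)$.

If $r\notin R$, take $v$ as in (7) and put $y_r=(t,v)$, where $t=\sqrt{r^2-\|v\|^2}>2$. At $y_r$, (8) equals $-(r-t)h(r)/r$. This proves $(p_2)$.

*Step 2: a modification near the axis.* By $(c_3)$, the set $M\setminus\mathrm{int}(V)$ has at most one point. We call it $r_0$; if there is no such point, all mentions of $r_0$ are to be ignored. In $I=\,]0,+\infty[\,\setminus\{r_0\}$, the sets $I\cap M$ and $I\setminus\mathrm{int}(V)$ are closed and disjoint. So there is a $C^\infty$ function $\beta:I\to[0,1]$ which vanishes near the first and equals $1$ on the second. Put $\beta(r_0)=0$. Then $\beta=0$ on $M$ and $\beta=1$ outside $V$.

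On the open set $O=\{x=(t,v):t>0,\ \|x\|\notin M\}$, define
$$\alpha(x)=\beta(\|x\|)\,\chi\Big(2-\frac{\|v\|^2}{h(\|x\|)^2}\Big),$$
and put $\alpha=0$ outside $O$. Note that
$$\alpha(x)>0\ \Longrightarrow\ \|v\|<2h(\|x\|)<1\ \text{ and }\ t>3. \tag{9}$$

Let $D$ be the diagonal operator on $X$ with eigenvalues $1/n$, and let $b$ be a unit vector outside $D(X)$. By Lemma 2.1, there is a closed set
$$Z'\subseteq\mathbf R\times\{v\in X:\|v\|=1,\ \langle v,b\rangle=0\}$$
whose projection is $V$, and a smooth $\xi:\mathbf R\times X\to[0,1]$ with zero set $Z'$. For $t>0$, put
$$T(x)=\chi(1-2\alpha(x))\Big(\frac1t-\kappa(x)\Big)v+\xi\Big(\|x\|,\frac v{h(\|x\|)}\Big)\Big(\alpha(x)Dv+\chi(2\alpha(x)-1)\,b\Big),$$
the second summand being $0$ outside $O$. Here $\frac1t-\kappa(x)>0$, because $\psi<2$. Define
$$\Phi_1(x)=\Big(-1,\ T(x)-\frac vt\Big)\ \text{ if }t>0,\qquad\Phi_1(x)=\Phi_0(x)\ \text{ if }t\le0.$$
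Then $\Phi_1=\Phi_0$ wherever $\alpha=0$.

Suppose that $\alpha(x_n)>0$ and $\|x_n\|\to r\in M$. Then $r=r_0$ by the choice of $\beta$, and $x_n\to r_0e$ by (9). Hence, on each bounded part of $\{\alpha>0\}$ at positive distance from $r_0e$, the norm stays in a compact subset of $]0,+\infty[\,\setminus M$. It follows that $\Phi_1$ is $C^\infty$ away from $r_0e$, and that it is bounded, with each derivative, on bounded sets at positive distance from that point.

If $r_0$ does not exist, take $\Phi=\Phi_1$. Otherwise take
$$\Phi(x)=\sum_n\varepsilon_n\,\chi(n\|x-r_0e\|^2-1)\,\Phi_1(x),$$
where $\varepsilon_n>0$ is so small that the $n$-th term, which is smooth, and its first $n$ derivatives are bounded by $2^{-n}$ in $B_n$. In both cases $\Phi$ is smooth, and $\Phi(x)$ is a positive multiple of $\Phi_1(x)\neq0$, except that $\Phi(r_0e)=0$.

*Step 3: the solutions of (1).* The point $r_0e$ solves (1) for $r\ge r_0$, and these radii belong to $V$ by $(c_3)$. By $(f_1)$, the other solutions in $B_r$ are the points $x=(t,v)\in S_r$ with $t>0$ and $T(x)=0$.

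If $\alpha(x)<\frac12$, the term containing $b$ is absent and $\langle T(x),v\rangle>0$ for $v\ne0$. So $T(x)=0$ exactly when $v=0$.

If $\alpha(x)\ge\frac12$, the first summand of $T$ is absent. Since $D$ is injective and $b\notin D(X)$, we have $T(x)=0$ exactly when either $(r,v/h(r))\in Z'$, or $\alpha(x)=\frac12$ and $v=0$.

Moreover, $\alpha(x)=\beta(r)$ when $\|v\|\le h(r)$. Thus the solutions in question are:

- the point $re$, if $\beta(r)\le\frac12$;
- the points $(t,v)\in S_r$ with $t>0$ and $(r,v/h(r))\in Z'$, if $\beta(r)\ge\frac12$.

If $r\in V$, one of the two cases provides a solution. If $r\notin V$, then $\beta(r)=1$ and neither does. Hence $\mathcal V(\Phi)=V$. Note also that every solution $(t,v)$ of (1) satisfies $\langle v,b\rangle=0$.

*Step 4: the solutions of (2) and (3).* Let $r\in M$ and let $y=(t,v)\in B_r$ satisfy $\alpha(y)>0$. Since $\langle T(y),v\rangle\ge-\|v\|$, (9) and (6) give
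$$\langle\Phi_1(y),y-re\rangle=r-t+\langle T(y),v\rangle-\frac{\|v\|^2}t\ge r-\|y\|-2\|v\|\ge h(\|y\|)>0.$$
The points $y_r$ have $\|v\|=1$, so $\alpha(y_r)=0$. Therefore $(p_1)$ and $(p_2)$ hold for $\Phi_1$. They hold for $\Phi$ too, since $y_r\neq r_0e$ and, by $(c_3)$, $R\subseteq\,]0,r_0[$.

By $(p_1)$, we have $M\subseteq\mathcal M(\Phi)$ and $R\subseteq\mathcal R(\Phi)$. If $r\in M\setminus R$, then $re$ solves (2) but not (3), and so $r\notin\mathcal R(\Phi)$ by $(f_3)$.

Finally, let $r\notin M$ and suppose that $x=(t,v)$ solves (2) in $B_r$. Then $\langle v,b\rangle=0$, by $(f_2)$ and Step 3. The vector $\Phi(re)$ is a positive multiple of $(-1,\mu b)$ for some $\mu\geq 0$. Testing (2) at $y=re$ therefore gives $r-t\le0$, that is, $x=re$. This contradicts $(p_2)$. $\triangle$

The first step of this construction also settles the problem under the original assumptions of [11], where $\mathcal V(\Phi)=\,]0,+\infty[$.

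**THEOREM 2.3.** *Let $\dim H\ge2$ and let $R,M\subseteq\,]0,+\infty[$. The following are equivalent:*

*(i) $(R,M)=(\mathcal R(\Phi),\mathcal M(\Phi))$ for some $\Phi:H\to H$ which is $C^{1,1}$ in each ball and satisfies $(a)$ and $\Phi(0)\ne0$;*

*(ii) $]0,\rho]\subseteq R\subseteq M$ for some $\rho>0$, $R$ is a $G_\delta$ set, and $M$ is closed in $]0,+\infty[$.*

*The operator in (i) can be taken smooth.*

PROOF. Theorem 2.1 gives (i) $\to$ (ii). Assume (ii), with $\rho=4$. Write $]0,+\infty[\,\setminus R=\bigcup_nK_n$ with each $K_n$ compact. The set
$$Z=(\mathbf R\times\{0\})\cup\bigcup_n\big(K_n\times\{1/n\}\big)$$
is closed and satisfies (7). Step 1 above, with $X=\mathbf R$, gives a smooth $\Phi_0$ on $\mathbf R^2$ satisfying $(p_1)$ and $(p_2)$.

Identify $\mathbf R^2$ with a plane of $H$, let $P$ be the orthogonal projection on it, and put $\Phi=\Phi_0\circ P$. The function $x\to\langle\Phi(x),x-y\rangle=\langle\Phi_0(Px),Px-Py\rangle$ is weakly continuous, so $(a)$ holds. For $y\in B_r$, we have $Py=re$ only if $y=re$. Hence $\Phi$ inherits $(p_1)$ and $(p_2)$. Since $\Phi(re)=-e$, only $re$ can solve (2) in $B_r$, and (i) follows. $\triangle$

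We now turn to affine operators, for which we need two lemmas. The first is a version of Sierpiński's description of analytic sets as ranges of semicontinuous functions ([13]). We include a proof of the form we use.

**LEMMA 2.2.** *Let $K$ be a Cantor set, let $p_1\in K$, and let $E\subseteq\mathbf R$ be an analytic set with a least element $s_1$. Then there is a lower semicontinuous $f:K\to\mathbf R$ with $f(K)=E$ and $f(p_1)=s_1$.*

PROOF. Extend $p_1$ to a dense sequence $(p_j)$ of distinct points of $K$, and let $K_0$ be its complement. There is a continuous surjection $g:K_0\to E$. Extend $s_1$ to a sequence $(s_i)$ in $E$ which is dense in $E$ and contains the countably many points of $E$ that are isolated from the left. Put $f=g$ on $K_0$ and
$$f(p_j)=\max\{s_i:\ i\le j,\ \ g\ge s_i\text{ on }U\cap K_0\text{ for some neighbourhood }U\text{ of }p_j\}.$$
Then $f(K)=E$ and $f(p_1)=s_1$.

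If $U$ is open and $g\ge s_i$ on $U\cap K_0$, then $f\ge s_i$ on $U\setminus\{p_1,\dots,p_{i-1}\}$. This gives lower semicontinuity at each $p_j$. It gives it at each $x\in K_0$ too, because for each $\varepsilon>0$ there is $s_i>g(x)-\varepsilon$ with $g\ge s_i$ near $x$. Indeed, take $s_i=g(x)$ if $g(x)$ is isolated from the left in $E$, and $s_i\in\,]g(x)-\varepsilon,g(x)[$ otherwise. $\triangle$

For a continuous $g:[-1,1]\to[0,+\infty[$ and $\lambda\in\mathbf R$, put
$$G_g(\lambda)=\int_{-1}^1\frac{g(t)}{(\lambda-t)^2}\,dt\in[0,+\infty].$$
This integral is familiar from the theory of rank one perturbations ([14]). We show that it can be prescribed exactly on a sufficiently thin Cantor set.

**LEMMA 2.3.** *For each $\delta\in\,]0,\frac12[$, there is a Cantor set $K\subseteq[1-\delta,1]$, containing $1$, with the following property. For each lower semicontinuous $f:K\to\,]0,+\infty[$, there is a Lipschitzian $g:[-1,1]\to[0,+\infty[$ with $G_g=f$ on $K$.*

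PROOF. Put $l_n=\delta\,4^{-n^2}$, $q_n=2^{-2n-1}$ and $d_n=q_nl_n$, so that $l_{n+1}=q_nd_n$. Let
$$K=\Big\{1-\sum_{k\ge1}\epsilon_kl_k:\epsilon_k\in\{0,1\}\Big\},\qquad P_n=\Big\{1-\sum_{k=1}^n\epsilon_kl_k:\epsilon_k\in\{0,1\}\Big\}.$$
For each $n$, the $2^n$ sets $K_{n,p}=K\cap[p-2l_{n+1},p]$, with $p\in P_n$, partition $K$ and have mutual distances at least $l_n/2$. Thus
$$\frac{|\lambda-p|}{d_n}\le2q_n\ \text{ on }K_{n,p},\qquad\frac{|\lambda-p|}{d_n}\ge\frac1{2q_n}\ \text{ on }K\setminus K_{n,p}. \tag{10}$$

Fix a Lipschitzian $\varphi:\mathbf R\to[0,+\infty[$, vanishing outside $[1,2]$, such that the function $k(x)=\int_1^2\varphi(s)(s+x)^{-2}ds$ satisfies $k(0)=1$. Then $k$ is continuous at $0$, and $k(x)=O(x^{-2})$ as $|x|\to\infty$. For $p\in P_n$, put
$$\varphi_{n,p}(t)=d_n\,\varphi\Big(\frac{p-t}{d_n}\Big),\qquad\text{so that}\qquad G_{\varphi_{n,p}}(\lambda)=k\Big(\frac{\lambda-p}{d_n}\Big).$$
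These functions all have the same Lipschitz constant. By (10), each point of the support of $\varphi_{n,p}$ has distance from $K$ between $\frac34d_n$ and $2d_n$. Also, $2d_{n+1}<\frac34d_n$, and the points of $P_n$ are at least $4d_n$ apart. Hence all the supports are pairwise disjoint, and each $G_{\varphi_{n,p}}$ is continuous on $K$.

Let $\theta:K\to\,]0,1]$ be continuous, and put
$$g_{n,\theta}=\frac34\sum_{p\in P_n}\theta(p)\varphi_{n,p}.$$
By (10), and since $2^nq_n^2\to0$, we have $G_{g_{n,\theta}}\to\frac34\theta$ uniformly on $K$. So, for all large $n$,
$$\tfrac12\theta\le G_{g_{n,\theta}}<\theta\quad\text{on }K. \tag{11}$$

Now write $f$ as the pointwise limit of a non-decreasing sequence of positive continuous functions $f_m$. Start with $F_0=0$. Given a continuous $F_{m-1}<f_m$ on $K$, put
$$\theta_m=\min\{1,f_m-F_{m-1}\},\qquad g_m=g_{n_m,\theta_m},\qquad F_m=F_{m-1}+G_{g_m},$$
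where $n_m$ exceeds the preceding indices and is so large that (11) holds. Then $F_m<f_m\le f_{m+1}$, and the induction continues.

The function $g=\sum_mg_m$ is Lipschitzian, being the supremum of disjointly supported non-negative functions with a common Lipschitz constant. By monotone convergence, $G_g=\lim_mF_m\le f$ on $K$. Finally, $\sum_m\theta_m\le2f$ by (11). Hence $\theta_m\to0$ pointwise, and so $G_g=f$. $\triangle$

The operator $\Phi_w$ of the Introduction is $1$-Lipschitzian, and it is the gradient of the quadratic functional $u\to-\int_{-1}^1(\frac12tu^2+wu)\,dt$. The next theorem shows that these operators exhibit every possible behaviour of (1). It also locates the radius from which that behaviour becomes arbitrary.

**THEOREM 2.4.** *Let $c>0$ and $V\subseteq\,]0,+\infty[$. The following are equivalent:*

*(i) $V=\mathcal V(\Phi)$ for some affine $1$-Lipschitzian operator $\Phi$ on a separable Hilbert space, with $\|\Phi(0)\|\ge c$;*

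*(ii) $V$ is analytic and contains $]0,\rho]$ for some $\rho>c/2$;*

*(iii) $V=\mathcal V(\Phi_w)$ for some $w:[-1,1]\to\mathbf R$ which is Hölder continuous of exponent $\frac12$, with $\|w\|_{L^2}\ge c$.*

PROOF. Clearly (iii) $\to$ (i).

Assume (i), with $\Phi(x)=Ax+b$. The set $V$ is analytic by Theorem 2.1. For $\lambda>1$, the point $x_\lambda=-(A+\lambda)^{-1}b$ satisfies $\Phi(x_\lambda)=-\lambda x_\lambda$. So $\|x_\lambda\|\in V$. This norm is continuous in $\lambda$ and tends to $0$ at infinity. Hence (ii) holds if $\|x_\lambda\|>c/2$ for some $\lambda$.

Otherwise, a weak cluster point $x$ of $x_\lambda$ as $\lambda\to1^+$ satisfies $Ax+x=-b$ and $\|Ax\|\le\|x\|\le c/2$. This forces $Ax=x=-b/2$. Then $-b/(1+\lambda)$ solves $\Phi(x)=-\lambda x$ for each $\lambda\ge0$, and so $]0,c]\subseteq V$. Again (ii) holds.

Assume (ii). Choose $\delta\in\,]0,\frac12[$ and $\eta>0$ with
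$$\frac{c^2}{(2-2\delta)^2}+2\eta<\rho^2,$$
and take $K$ from Lemma 2.3. Let $g_*\ge0$ be Lipschitzian, supported in $[-1,-1+\delta]$, with integral $c^2$. Put
$$g_0(t)=g_*(t)+\eta\,\mathrm{dist}(t,K)^2.$$
For $\lambda\in K$, we have $\mathrm{dist}(t,K)\le|\lambda-t|$. So $G_{g_0}<\rho^2$ on $K$, and the restriction of $G_{g_0}$ to $K$ is continuous by dominated convergence.

By Lemma 2.2, there is a lower semicontinuous $f$ on $K$ with
$$f(K)=\{r^2:r\in V,\ r\ge\rho\},\qquad f(1)=\rho^2.$$
By Lemma 2.3, there is a Lipschitzian $g_1\ge0$ with $G_{g_1}=f-G_{g_0}$ on $K$. The function $w=\sqrt{g_0+g_1}$ is Hölder continuous of exponent $\frac12$, and $\|w\|_{L^2}\ge c$.

The equation $\Phi_w(u)=-\lambda u$ reads $(\lambda-t)u(t)=w(t)$. It has a solution in $L^2$ if and only if $G_{w^2}(\lambda)<\infty$, and then $\|u\|^2=G_{w^2}(\lambda)$. For $\lambda\geq0$, there are three ranges.

- If $\lambda\in[0,1]\setminus K$, then $w(\lambda)>0$ and so $G_{w^2}(\lambda)=\infty$. In particular, $\Phi_w$ has no zero.
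- If $\lambda\in K$, then $G_{w^2}(\lambda)=f(\lambda)$.
- On $[1,+\infty[$, the function $G_{w^2}$ decreases continuously from $\rho^2$ to $0$.

By $(f_1)$, we conclude that $\mathcal V(\Phi_w)=\,]0,\rho]\cup\{r\in V:r\ge\rho\}=V$. $\triangle$

**REMARK 2.1.** The exponent $\frac12$ cannot be increased. Let $w\neq0$ be Hölder continuous of exponent $\gamma>\frac12$. For $\lambda\in[0,1]$, the integral $G_{w^2}(\lambda)$ is finite exactly when $w(\lambda)=0$. For such $\lambda$, the integrands are bounded by a fixed multiple of $|t-\lambda|^{2\gamma-2}$, and so they are uniformly integrable. Hence $G_{w^2}$ is continuous on this compact set of zeros. It follows that $\mathcal V(\Phi_w)$ is the union of a compact set and at most two intervals, which come from $\lambda>1$ and from a possible zero of $\Phi_w$.

To treat (2) and (3) by polynomials, we encode an analytic set in the maxima of a cubic form. Realizing metric spaces as zero sets of polynomial or analytic maps in infinite dimension is an idea of Douady, developed by Pestov ([10]). The passage from quadratic forms to a cubic form on a sphere follows a device of Nesterov ([9]).

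**LEMMA 2.4.** *Let $E\subseteq\mathbf R$ be bounded and analytic. Then there are an infinite-dimensional separable Hilbert space $Y$, a continuous cubic form $C$ on $Y$ and $\ell\in Y^*$ such that $C(v)\le\|v\|^3$ for all $v\in Y$ and*
$$E=\{\ell(v):\|v\|=1,\ C(v)=1\}.$$

PROOF. If $E=\emptyset$, take $C=0$. Otherwise, since $\ell$ can be rescaled, assume that $E\subseteq[-1,1]$. The map $(\epsilon_k)\to\sum_k2^{-k}\epsilon_k$ is a continuous surjection of $\{-1,1\}^{\mathbf N}$ onto $[-1,1]$, and the preimage of $E$ is analytic. So there are continuous functions $\epsilon_k:\mathcal N\to\{-1,1\}$ with
$$E=\Big\{\sum_k2^{-k}\epsilon_k(\nu):\nu\in\mathcal N\Big\}.$$

Let $\Sigma$ be the set of non-empty finite sequences in $\mathbf N$, and let $|\sigma|$ be the length of $\sigma\in\Sigma$. Let $U$ be the space $\ell^2$ over the disjoint union of $\{0\}$, $\mathbf N$ and $\Sigma$. Put $c_k=2^{-(k+1)/2}$, so that $\sum_{k\geq1}c_k^2=\frac12$. For $\nu\in\mathcal N$, define $u^\nu\in U$ by
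$$u^\nu_0=1,\qquad u^\nu_k=c_k\epsilon_k(\nu),\qquad u^\nu_\sigma=\begin{cases}c_{|\sigma|}&\text{if }\nu\text{ begins with }\sigma,\\0&\text{otherwise.}\end{cases}$$
Then $\|u^\nu\|^2=2$. Let $W$ be the closed linear span of the tensors $u^\nu\otimes u^\nu$ in the Hilbert tensor product $U\otimes U$.

We claim that, if $u_0=1$, $\|u\|^2=2$ and $u\otimes u\in W$, then $u=u^\nu$ for some $\nu$. A quadratic form in finitely many coordinates of $u$ is a continuous linear function of $u\otimes u$. So, if it vanishes at every $u^\nu$, it vanishes at $u$. This gives
$$u_k^2=c_k^2u_0^2,\qquad u_\sigma^2=c_{|\sigma|}u_\sigma u_0,\qquad u_\sigma u_\tau=0\ \text{ if neither of }\sigma,\tau\text{ extends the other}.$$
Thus, for each $n$, at most one $\sigma$ of length $n$ has $u_\sigma\ne0$, and then $u_\sigma=c_n$. Since $\|u\|^2=2$, there is exactly one for each $n$. These sequences are the initial segments of some $\nu\in\mathcal N$.

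Given $k$, by continuity, $\epsilon_k$ is constant on the sequences beginning with a sufficiently long initial segment $\sigma$ of $\nu$. Hence $u$ also satisfies
$$u_\sigma\big(u_k-c_k\epsilon_k(\nu)u_0\big)=0.$$
So $u_k=c_k\epsilon_k(\nu)$, and the claim is proved.

Now let $Y=U\times W$ and, for $v=(u,\omega)\in Y$, put
$$C_0(v)=u_0(\|v\|^2-u_0^2)+\langle u\otimes u,\omega\rangle.$$
If $\|v\|^2=3$, then
$$C_0(v)\le u_0(3-u_0^2)+\|\omega\|(3-\|\omega\|^2)\le4,$$
because, on $[-\sqrt3,\sqrt3]$, the function $s(3-s^2)$ attains its maximum $2$ only at $s=1$. Equality holds exactly when $u_0=1$, $\|u\|^2=2$ and $\omega=\frac12u\otimes u$. By the claim, these are the points $(u^\nu,\frac12u^\nu\otimes u^\nu)$. It remains to take
$$C=\frac{3\sqrt3}4\,C_0,\qquad\ell(v)=\sqrt3\sum_k\frac{2^{-k}}{c_k}\,u_k,$$
noting that the coefficients of $\ell$ are square summable. $\triangle$

**THEOREM 2.5.** *Let $\dim H=\infty$ and let $R,M\subseteq\,]0,+\infty[$. The following are equivalent:*

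*(i) $(R,M)=(\mathcal R(\Phi),\mathcal M(\Phi))$ for some continuous polynomial $\Phi:H\to H$ of degree at most two, with $\Phi(0)\ne0$;*

*(ii) $]0,\rho]\subseteq R\subseteq M$ for some $\rho>0$, $R$ is coanalytic, and $M$ is closed in $]0,+\infty[$.*

PROOF. Theorem 2.1 gives (i) $\to$ (ii). Assume (ii), and apply Lemma 2.4 to
$$E=\{1/r:r>0,\ r\notin R\}.$$
Put $Q=\frac13\nabla C$, so that $\langle Q(v),v\rangle=C(v)$, and put $L=9\|\ell\|^2+1$.

Let $]a_j,b_j[$, $j\in J$, be the components of $]0,+\infty[\,\setminus M$, where $\rho\le a_j<b_j\le+\infty$. With the convention $1/\infty=0$, write
$$p_j(r)=\Big(1-\frac r{a_j}\Big)\Big(1-\frac r{b_j}\Big)=1-\sigma_jr+\pi_jr^2.$$
The families $(\sigma_j)$ and $(\pi_j)$ are bounded, and $p_j$ is negative exactly on $]a_j,b_j[$. Identify $H$ with $\mathbf R\times Y\times\ell^2(J)$, put $e=(1,0,0)$, and define
$$\Phi(t,v,z)=\Big(-(1-\ell(v))^2-L\|v\|^2-\tfrac12\sum_j\pi_jz_j^2,\ \ L\big(tv-Q(v)\big),\ \ \big(\tfrac12(\pi_jt-\sigma_j)z_j\big)_{j\in J}\Big).$$

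Since $\Phi(re)=-e$ for all $r\geq0$, we have $\Phi(0)\neq0$, and only $re$ can solve (2) in $B_r$. So we must study, for $y=(t,v,z)\in B_r$, the sign of
$$m_r(y):=\langle\Phi(y),y-re\rangle=(r-t)(1-\ell(v))^2+L\big(r\|v\|^2-C(v)\big)+\frac1{2r}\sum_j(p_j(r)-1)z_j^2.$$

First let $r\in\,]a_j,b_j[$. Take $v=0$, let $z_j=\varepsilon$ be the only non-zero coordinate of $z$, and let $t=\sqrt{r^2-\varepsilon^2}$. Then
$$m_r(y)=\varepsilon^2\Big(\frac1{r+t}-\frac1{2r}+\frac{p_j(r)}{2r}\Big),$$
which is negative for small $\varepsilon>0$. Hence $r\notin\mathcal M(\Phi)$.

Now let $r\in M$, so that $p_j(r)\ge0$ for all $j$. Put
$$\tau=1-\ell(v),\qquad s=\sqrt{r^2-\|v\|^2},\qquad\Delta=\|v\|^3-C(v)\ge0.$$
From $2r(r-t)\ge(r-t)^2+\|z\|^2$ and $2r(r-\|v\|)\ge s^2$, we obtain
$$2r\,m_r(y)\ge(r-t)^2\tau^2-(1-\tau^2)\|z\|^2+L\|v\|^2s^2+2Lr\Delta.$$
Since $|t|\le s\le r$, we have $\|z\|^2\le s^2-t^2\le2s(r-t)$. Also, $1-\tau^2=2\ell(v)\tau+\ell(v)^2$. Therefore
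$$(1-\tau^2)\|z\|^2\le4|\ell(v)|\,s\,(r-t)|\tau|+\ell(v)^2s^2\le\tfrac12(r-t)^2\tau^2+9\,\ell(v)^2s^2.$$
By the choice of $L$,
$$2r\,m_r(y)\ge\tfrac12(r-t)^2\tau^2+\|v\|^2s^2+2Lr\Delta\ge0. \tag{12}$$
Thus $\mathcal M(\Phi)=M$.

Still with $r\in M$, suppose that $m_r(y)=0$. Then the three terms in (12) vanish. If $v=0$, then $\tau=1$, so $t=r$ and $y=re$. If $v\ne0$, then $s=0$, so $t=0$, $z=0$ and
$$\|v\|=r,\qquad\ell(v)=1,\qquad C(v)=r^3. \tag{13}$$
Conversely, (13) implies that $m_r(0,v,0)=0$. By Lemma 2.4, (13) has a solution exactly when $1/r\in E$, that is, when $r\notin R$. By $(f_3)$, we conclude that $\mathcal R(\Phi)=R$. $\triangle$

**REMARK 2.2.** The degree cannot be lowered: if $\Phi(x)=Ax+b$ with $b\ne0$, then $\mathcal M(\Phi)$ and $\mathcal R(\Phi)$ are intervals. To see this, put $\mu=-\inf_{\|u\|=1}\langle Au,u\rangle$.

If $\mu\le0$, then $\Phi$ is monotone and satisfies $(a)$. So $\mathcal M(\Phi)=\,]0,+\infty[$ and $\mathcal R(\Phi)=\{r>0:0\notin\Phi(B_r)\}$.

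If $\mu>0$, a zero $x$ of $\Phi$ cannot solve (2), because the open symmetric cone $\{u:\langle Au,u\rangle<0\}$ meets $B_r-x$. Let then $x\in S_r$ and $\Phi(x)=-\lambda x$ with $\lambda>0$. The real multiples of the vectors $y-x$, with $y\in S_r$, are dense in $H$. So (4) shows that $x$ solves (2) if and only if $\lambda\ge2\mu$, and that it solves (3) if $\lambda>2\mu$. Both sets are therefore images of intervals under the continuous function $\lambda\to\|(A+\lambda)^{-1}b\|$ on $[2\mu,+\infty[$.

We close with a concrete consequence.

**THEOREM 2.6.** *Let $E\subseteq\,]1,+\infty[$ be analytic and let $0<c<2$.*

*(i) There is a continuous $w$, with $\|w\|_{L^2}\ge c$, such that (1) is solvable for $\Phi_w$ in $B_r$ exactly when $r\le1$ or $r\in E$.*

*(ii) There is a continuous polynomial operator on $\ell^2$, of degree at most two, for which (1) and (2) have a common solution in every $B_r$, while (3) is solvable in $B_r$ exactly when $r\notin E$.*

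PROOF. Apply Theorem 2.4 to $V=\,]0,1]\cup E$. Apply Theorem 2.5 to $M=\,]0,+\infty[$ and $R=M\setminus E$, and use $(f_2)$. $\triangle$

Taking $E=\emptyset$ in (i) shows that no general theorem can guarantee solutions up to the radius $k\|\Phi(0)\|/\mathrm{Lip}(\Phi)$ with $k>\frac12$, even for affine gradients and for (1) alone. Taking for $E$ the irrationals greater than $1$ in (ii) gives an operator for which, beyond $1$, the conclusion of [11] holds exactly at the rational radii. By Theorem 2.3, this cannot happen under $(a)$. Finally, a non-Borel $E$ gives non-Borel sets of radii in both cases.
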